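\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{On-line Decentralized Charging of Electric Vehicles: Closing the Gap to the Day-Ahead Optimum with Bounded Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-in electric vehicles (PEVs) can flatten the load of a distribution system if their charging may be deferred. Li, Cui, Negi, Franchetti and Ili\'c showed that a forecast-free rule comes within $O(1/q)$ of the quadratic cost of perfect day-ahead scheduling, with average energy queues $O(q)$. We improve this guarantee in their model, for every input in which the base load stays in a known interval and each day's consumption can be recharged on that day. Let $N$ be the number of vehicles, $p$ the largest charger rating, and $Y$ the width of the base load interval plus $Np$. Measure queues in days of charging at power $p$. For $3<q\le Y/p+3$ and initial queues at most $q-1$, our algorithm keeps every queue at most $q$ and has long-run cost gap $O(\gamma\min\{\gamma,Np\})$, where $\gamma=Y/(q-3)$. At $q=Y/p+3$ no long-run gap remains, simultaneously for all convex Lipschitz costs. For equal charger ratings and $T$ slots per day, we prove that no on-line policy can remove the gap with $q<(1-1/T)\lfloor Y/p\rfloor$. If also $T\ge4$, our gap has the optimal order for all $q$ between $4$ and any fixed proper fraction of this threshold.
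\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$P_i(n),P_i^{\max}$}]
\item[$A_i(n)$] Energy used for driving by PEV $i$ in slot $n$.
\item[$E_i$] Unit of queue length, $\eta_ipT\Delta t$.
\item[$f^\star(d)$] Least mean square load of day $d$ under perfect forecasts.
\item[$g(D)$] Average cost gap over the first $D$ days.
\item[$N$] Fleet size.
\item[$P_i(n),P_i^{\max}$] Power drawn by PEV $i$ in slot $n$, and its charger rating.
\item[$p$] Largest charger rating.
\item[$q$] Queue budget, in units of $E_i$.
\item[$r$] Reference broadcast by the aggregator.
\item[$S(n)$] Net base load, which lies in $[S_{\min},S_{\max}]$.
\item[$T,\Delta t$] Slots per day, and slot duration.
\item[$U_i(n)$] Energy missing from battery $i$ after slot $n$.
\item[$x_i$] Reserve of PEV $i$ at the start of the current day.
\item[$y(n),Y$] Total load, and the range $S_{\max}-S_{\min}+Np$.
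\item[$\eta_i,\chi_i(n)$] Efficiency and plug-in indicator of PEV $i$.
\item[$z_+$] $\max\{z,0\}$.
\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{A}{fleet} of plug-in electric vehicles (PEVs) is a large load, but a flexible one. An aggregator that knew the coming day's base load and driving patterns could move the charging into the valleys of the load curve and minimize its variance. Without that knowledge, the aggregator has to let the batteries absorb its mistakes. The energy still owed to a battery forms a queue, and the question is how much queue is needed to replace a forecast.

Li, Cui, Negi, Franchetti and Ili\'c \cite{li} studied this question for a decentralized max-weight rule with a weight $\beta$. Their main result \cite[Theorem 3]{li} assumes that every vehicle has spare charging capacity $\varepsilon>0$ per slot on every day. It bounds the long-run gap to the day-ahead optimum by $O(1/\beta)$ and the time-averaged total queue by $O(\beta/\varepsilon)$. The bound on the gap thus vanishes only as the bound on the queues tends to infinity.

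This paper shows that \emph{the gap can be removed with finite queues}, and finds how large they must be. We assume that the base load lies in a known interval and that each day's consumption can be recharged within that day. No spare capacity and no probabilistic model are needed. Let $p$ be the largest of the $N$ charger ratings, let $Y$ be the base load range plus $Np$, and measure queues in days of charging at power $p$. Given a budget $3<q\le Y/p+3$ and initial queues at most $q-1$, our algorithm keeps each queue at most $q$ in every slot. Its long-run gap is at most $16\gamma\min\{2\gamma,Np\}$, where $\gamma=Y/(q-3)$. For $q=Y/p+3$ its cumulative excess cost is bounded for all time, for every convex Lipschitz cost at once. We also prove two converses for fleets with equal ratings. With $T$ slots per day, every policy with budget below $(1-1/T)\lfloor Y/p\rfloor$ has a positive gap on some input. For $T\ge4$ and $4\le q\le cY/p$, with $c$ a small absolute constant, the order of our gap cannot be improved even under the conditions of \cite{li}, where inputs have spare capacity and only the average queue is bounded.

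The $[O(1/\beta),O(\beta)]$ guarantee against a lookahead benchmark on arbitrary sample paths goes back to Neely \cite{universal,book}. Lyapunov methods give gaps of the same order in later work on vehicle aggregators, such as \cite{sun}. Inverse-square laws are known for stationary stochastic models, where the benchmark is the best stationary cost \cite{berry,downlink}. Other on-line charging algorithms track the valley level \cite{valley}, or meet hard deadlines at a constant competitive ratio \cite{tang}. The closest result on removing the gap is the tracking algorithm of Liang and Modiano \cite[Theorem 4]{liang}, which extends a stability method of Andrews and Zhang \cite{andrews}. It has bounded regret and bounded queues when the set of possible events in a slot is finite. It stores a list of delayed actions for each event, so its queue bound grows with the number of events. In our problem there are $2^N$ plug-in patterns and a continuum of base loads. The lower bound in \cite[Theorem 2]{liang} is of the order of a single lookahead window. To our knowledge, neither the threshold near $Y/p$ nor the tradeoff below it was known.

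Two ingredients come from earlier work. The way we share power among vehicles is a water-filling rule of the kind used in smoothed least-laxity-first charging \cite{sllf}. Our potential function builds on the variable-processor cup game of Kuszmaul and Westover \cite{cup}, who bound the total content of the $k$ fullest cups by a quadratic function of $k$, for all $k$ together. In that game the total service is prescribed and has no cost. Here it must be chosen, and we do so by coupling one such family of bounds for each load level. The background vehicles in our converses play a role similar to the anchor cups of \cite{cup}.

Section \ref{sec:model} gives the model. Section \ref{sec:charging} presents the algorithm and states the results. Section \ref{sec:case} solves a small example, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Assumptions and Modeling}
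\label{sec:model}

\subsection{Battery State Model}

We use the model of \cite{li}. Day $d$ consists of the slots $\mathcal T_d=\{(d-1)T+1,\dots,dT\}$. An \emph{input} specifies for each slot a net base load $S(n)\in[S_{\min},S_{\max}]$, plug-in indicators $\chi_i(n)\in\{0,1\}$, and consumptions $A_i(n)\ge0$, with $A_i(n)=0$ whenever $\chi_i(n)=1$. The base load may be negative. The energy queues start from given values $U_i(0)\ge0$ and follow
\begin{equation}
U_i(n)=U_i(n-1)-\eta_iP_i(n)\Delta t+A_i(n).
\label{eq:queue}
\end{equation}
The charging powers must satisfy
\begin{align}
&0\le P_i(n)\le\chi_i(n)P_i^{\max},\label{eq:rate}\\
&\eta_iP_i(n)\Delta t\le U_i(n-1).\label{eq:full}
\end{align}
An \emph{on-line policy} chooses the powers of slot $n$ from the input up to slot $n$. The total load is $y(n)=S(n)+\sum_iP_i(n)$. Put
\begin{equation}
p=\max_iP_i^{\max},\qquad Y=S_{\max}-S_{\min}+Np,\qquad E_i=\eta_ipT\Delta t.
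\end{equation}
Every total load lies in $[S_{\min},S_{\min}+Y]$. As in \cite{li}, the model has no departure deadlines and places no upper limit on $U_i$. The size of the queues is a measure of performance.

\subsection{The Day-Ahead Benchmark}

A \emph{daily schedule} is a sequence $\{P_i^\star(n)\}$ that satisfies (\ref{eq:rate}) and
\begin{equation}
\sum_{n\in\mathcal T_d}\eta_iP_i^\star(n)\Delta t=\sum_{n\in\mathcal T_d}A_i(n)\qquad\text{for all }i,d.
\label{eq:daily}
\end{equation}
Its load is written $y^\star(n)$. An input is \emph{feasible} if it has a daily schedule. It is \emph{strictly feasible}, as assumed in \cite{li}, if for some $\varepsilon>0$ we have $\sum_{n\in\mathcal T_d}(\eta_i\chi_i(n)P_i^{\max}\Delta t-A_i(n))\ge\varepsilon T$ for all $i,d$.

Condition (\ref{eq:daily}) fixes the mean load of each day, so minimizing the daily variance is the same as minimizing the mean square \cite[Theorem 1]{li}. Let $f^\star(d)$ be the minimum of $\frac1T\sum_{n\in\mathcal T_d}y^\star(n)^2$ over daily schedules. The \emph{gap} of a policy after $D$ days is
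\begin{equation}
g(D)=\frac1{DT}\sum_{n=1}^{DT}y(n)^2-\frac1D\sum_{d=1}^Df^\star(d).
\end{equation}
The benchmark of \cite{li} must also obey (\ref{eq:full}). Omitting that constraint can only lower $f^\star(d)$, so our upper bounds hold for both benchmarks. The two coincide when $U_i(0)\ge E_i$ for all $i$.

\section{Decentralized Charging by Reserves}
\label{sec:charging}

\subsection{The Charging Algorithm}

Fix a budget $q$ with $3<q\le Y/p+3$. For integers $j$ and load levels $\theta\in\mathbb R$, define
\begin{equation}
\gamma=\frac Y{q-3}\ge p,\qquad b_j(\theta)=1+\frac{S_{\max}+jp-\theta}{\gamma}.
\end{equation}
The policy is given in Algorithm \ref{alg}.

\begin{algorithm}
\caption{\bf On-line Charging by Reserves}
\label{alg}
\begin{algorithmic}[1]
\STATE At the start of each day, PEV $i$ computes its \emph{reserve} $x_i=q-1-U_i/E_i$ from its current queue and reports it. The reserves are held fixed for the day.
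\STATE The aggregator sorts them as $x_{(1)}\le\dots\le x_{(N)}$. For a level $\theta$, let $k(\theta)$ be the largest $k\in\{0,\dots,N\}$ that maximizes
\begin{equation}
\sum_{j=1}^k\big(b_j(\theta)_+-x_{(j)}\big).
\label{eq:k}
\end{equation}
\STATE In slot $n$, PEV $i$ answers a broadcast reference $r$ with the power
\begin{equation}
\hat P_i(r)=\min\{\chi_i(n)P_i^{\max},\ p\,(r-x_i)_+\}.
\label{eq:response}
\end{equation}
\STATE With $\hat y(r)=S(n)+\sum_i\hat P_i(r)$, the aggregator selects the largest $r$ such that
\begin{equation}
\gamma(r-2)+\hat y(r)-S_{\max}\le p\,k(\hat y(r)).
\label{eq:test}
\end{equation}
Each PEV then charges at $P_i(n)=\hat P_i(r)$.
\end{algorithmic}
\end{algorithm}

The next theorem shows that the reference exists and can be located by bisection.

\begin{theorem}
\label{thm:ref}
If all reserves are nonnegative, the solutions of (\ref{eq:test}) form an interval $(-\infty,r]$ with $1\le r\le q-1$.
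\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:ref}.
\end{IEEEproof}

The guarantees below are for the exact value of this reference.

\subsection{Discussion of the Algorithm}

\subsubsection{Intuition}
Think of $\sum_{j\le k}b_j(\theta)_+$ as the reserve that any $k$ vehicles should hold together if the load is to stay below $\theta$. The maximum of (\ref{eq:k}) is then the worst shortage of any group. We show that, when $\gamma=p$, any load above $\theta$ in excess of the benchmark's is paid for by a decrease of this shortage. A single reference achieves this for all levels $\theta$.

\subsubsection{Relation to Max-Weight}
The quadratic Lyapunov function of \cite{li} has a second-order term whenever the policy and the benchmark divide the same total power differently among the vehicles. The curvature of the cost cannot offset this term, because the cost depends only on the total. The maximum of (\ref{eq:k}), in contrast, is unaffected by transfers inside a group for as long as that group remains the worst one. Holding the reserves fixed for a day also keeps the load from following the daily rise and fall of the queues.

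\subsubsection{Communication and Requirements}
Within a slot, each bisection step needs one broadcast scalar and the sum of the replies, as in \cite{li}. Unlike the rule of \cite{li}, Algorithm \ref{alg} needs one report per vehicle per day, and it uses intermediate charging powers, which (\ref{eq:rate}) allows. The aggregator must know $S_{\min}$, $S_{\max}$ and the day boundaries.

\subsection{Performance Guarantees}

Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $3<q\le Y/p+3$ and $U_i(0)\le(q-1)E_i$ for all $i$. On every feasible input, Algorithm \ref{alg} satisfies (\ref{eq:rate}) and (\ref{eq:full}), and
\begin{equation}
U_i(n)\le qE_i\qquad\text{for all }i,n.
\label{eq:budget}
\end{equation}
Moreover, the following hold for every $D\ge1$.

(a) With $L_0=2\max\{|S_{\min}|,|S_{\min}+Y|\}$,
\begin{equation}
g(D)\le16\gamma\min\{2\gamma,Np\}+\frac{3L_0Npq}D.
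\end{equation}

(b) If $q=Y/p+3$, then for every daily schedule and every convex $L$-Lipschitz function $\phi$ on $[S_{\min},S_{\min}+Y]$,
\begin{equation}
\frac1{DT}\sum_{n=1}^{DT}\big(\phi(y(n))-\phi(y^\star(n))\big)\le\frac{3LNpq}D.
\end{equation}
In particular, $\limsup_{D\to\infty}g(D)\le0$.

(c) If $q=Y/p+3$ and all queues start empty, then for every daily schedule and every $\theta\ge S_{\min}$,
\begin{equation}
\sum_{n=1}^{DT}(y(n)-\theta)_+\le\sum_{n=1}^{DT}(y^\star(n)-\theta)_+.
\end{equation}
In particular, the peak load over the first $D$ days is at most that of any daily schedule.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

Compared with \cite[Theorem 3]{li}, the gap bound falls from order $1/q$ to order $1/q^2$ and then to zero. The queue bound holds for each vehicle in each slot, and no bound involves $\varepsilon$.

We now state the converses. Both allow arbitrary initial queues. Both also apply to randomized policies, with queues and gaps replaced by their expectations on an input that is fixed in advance. Put
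\begin{equation}
q_0=(1-1/T)\lfloor Y/p\rfloor.
\end{equation}

\begin{theorem}
\label{thm:threshold}
Let $P_i^{\max}=p$ for all $i$, $T\ge2$, $0<\sigma\le1$ and $q\le q_0/(1+\sigma)$. If an on-line policy satisfies (\ref{eq:budget}) on every feasible input, then on some feasible input
\begin{equation}
\liminf_{D\to\infty}g(D)\ge\sigma^2p^2/64.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:threshold}.
\end{IEEEproof}

For equal ratings, the least budget that removes the gap therefore lies between $q_0$ and $Y/p+3$. With 15-minute slots, these values differ by about one percent plus an additive constant of at most four. The input used in the proof has no spare capacity, and it concentrates a day's consumption in one slot. The second converse avoids both features and restricts only the average queue.

\begin{theorem}
\label{thm:tradeoff}
There is an absolute constant $c>0$ with the following property. Let $P_i^{\max}=p$ for all $i$, $T\ge4$ and $4\le q\le cY/p$. Suppose that an on-line policy satisfies
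\begin{equation}
\limsup_{D\to\infty}\frac1{DTN}\sum_{n=1}^{DT}\sum_{i=1}^N\frac{U_i(n)}{E_i}\le q
\label{eq:avg}
\end{equation}
on every strictly feasible input. Then on some strictly feasible input with $A_i(n)\le\eta_ip\Delta t$,
\begin{equation}
\liminf_{D\to\infty}g(D)\ge c\,\frac Yq\min\Big\{\frac Yq,Np\Big\}.
\end{equation}
This remains true if the benchmark must obey (\ref{eq:full}).
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:tradeoff}.
\end{IEEEproof}

To combine the results, take equal ratings, $T\ge4$ and empty initial queues. Let $g^\star(q)$ be the infimum, over on-line policies satisfying (\ref{eq:budget}), of the supremum of $\limsup_Dg(D)$ over feasible inputs. For each fixed $\sigma\in(0,1]$,
\begin{equation}
g^\star(q)=
\begin{cases}
\Theta\big(\frac Yq\min\{\frac Yq,Np\}\big),&4\le q\le q_0/(1+\sigma),\\[2pt]
0,&q\ge Y/p+3,
\end{cases}
\end{equation}
with constants that depend only on $\sigma$. The upper bounds follow from Theorem \ref{thm:main}, since $\gamma\le4Y/q$. The lower bound in the first line follows from Theorem \ref{thm:tradeoff} if $q\le cY/p$. Otherwise $Y/q<p/c$, and it follows from Theorem \ref{thm:threshold}. Finally, $g^\star(q)\ge0$ because the gap is zero when no vehicle ever drives or plugs in.

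\section{Case Study}
\label{sec:case}

A small example shows that Theorem \ref{thm:main}(b) cannot be obtained by a better analysis of the max-weight rule. Take $N=1$, $T=3$, $S_{\min}=S_{\max}=0$ and $p=\eta_1=\Delta t=1$. Every day the vehicle consumes one unit in the first slot and is plugged in during the other two. The optimal daily schedule charges $1/2$ in each of them.

\subsection{Max-Weight Charging}
With weight $\beta>0$ and offset $C$, the rule of \cite{li} maximizes $(U+C)P-\beta P^2$, where $U$ is the current queue. It therefore charges $\psi(U)=\min\{1,U,(U+C)_+/(2\beta)\}$. The queue stays bounded, since $\psi(U)=1$ for large $U$. If $U$ is the queue after driving, the two powers of the day are $P=\psi(U)$ and $P'=\psi(U-P)$. The excess in total squared load is
\[
P^2+P'^2-\tfrac12=(P-\tfrac12)^2+(P'-\tfrac12)^2+(P+P'-1).
\]
The last term telescopes over the days. The continuous function $\psi$ equals $1/2$ at exactly one point, so the two squares never vanish together. By compactness their sum is bounded away from zero. Hence $\liminf_Dg(D)>0$ for every $\beta$ and $C$.

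\subsection{Charging by Reserves}
Here $Y=1$ and $E_1=3$, and we take $q=4$. While the queue $U$ at the start of the day is below $6$, Algorithm \ref{alg} selects $r=2$ and charges $(U/3-1)_+$ in both slots. An empty queue reaches $3$ after three days and then follows $U\mapsto U/3+3$. It converges geometrically to $9/2$, and both powers converge to the optimal value $1/2$.

\section{Conclusion}
\label{sec:conclusion}

On feasible inputs with a known base load range, a queue budget of $Y/p+3$ days of charging fully replaces a perfect day-ahead forecast in long-run cost. For equal ratings this budget is nearly the least possible, and in the range stated above the same algorithm has a gap of optimal order. The threshold exceeds the fleet size $N$, so the converse also shows that a large fleet with ordinary batteries cannot have zero gap on all inputs. We have not optimized the constants in the tradeoff, and we leave open the exact threshold for unequal ratings.

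\appendices

\section{Proof of Theorem \ref{thm:ref}}
\label{app:ref}

In all appendices we choose the unit of power so that $p=1$. For the algorithm this gives $\gamma\ge1$ and $q-1=2+Y/\gamma$. For a vector $z$ and a set $I$ of vehicles, write $z[I]=\sum_{i\in I}z_i$. Define
\begin{equation}
F_\theta(I)=\sum_{j=1}^{|I|}b_j(\theta)_+-x[I],\qquad\Psi(\theta,x)=\max_IF_\theta(I).
\end{equation}
Then $k(\theta)$ is the largest size of a maximizing set. Let $k^-(\theta)$ be the smallest. We also use the nondecreasing function
\begin{equation}
G(t)=\sum_{l=0}^\infty(t-l)_+\ \ge\ \max\{t_+,\ t_+^2/2\}.
\label{eq:G}
\end{equation}
The two lower bounds come from the first term and from comparison with an integral.

\begin{IEEEproof}
For $k<k'$, the value of (\ref{eq:k}) at $k'$ minus its value at $k$ is nonincreasing in $\theta$. Hence $k(\theta)$ is nonincreasing. By continuity, a size that is not optimal at $\theta$ is not optimal nearby, so
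\begin{equation}
k^-(\theta)\le k(\theta')\le k(\theta)\qquad\text{for all $\theta'$ close to $\theta$}.
\label{eq:semi}
\end{equation}
The function $\hat y$ is continuous and nondecreasing. The left side of (\ref{eq:test}) is thus continuous and increasing in $r$, and the right side is nonincreasing and upper semicontinuous. So the solution set is closed, and it contains every number below any of its members. Every solution satisfies $\gamma(r-2)\le N+S_{\max}-S_{\min}=Y$, that is, $r\le q-1$.

It remains to show that $r=1$ is a solution. Put $\theta=\hat y(1)$ and $v=\theta-S_{\max}-\gamma$, so that $b_j(\theta)=(j-v)/\gamma$. Suppose that $v>k(\theta)$. Then $b_j(\theta)<0$ for $j\le k(\theta)$, and $x\ge0$ gives $\Psi(\theta,x)\le0$. Now take $I=\{i:x_i<1\}$ and $t=|I|-v$. By (\ref{eq:response}), $v+\gamma\le|I|-x[I]$, so $0\le x[I]\le t-\gamma$. Since $v>0$, we have $\sum_{j=1}^{|I|}(j-v)_+=G(t)$. Therefore
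\[
F_\theta(I)\ge\frac{t^2}{2\gamma}-t+\gamma>0,
\]
a contradiction.
\end{IEEEproof}

We record one consequence. Let $r$ be the selected reference and $y=\hat y(r)$. Condition (\ref{eq:test}) holds at $r$ and fails at every $r'>r$. Letting $r'\downarrow r$ and using (\ref{eq:semi}), we get $k^-(y)\le\gamma(r-2)+y-S_{\max}\le k(y)$. Equivalently,
\begin{equation}
b_{k^-(y)}(y)\le r-1\le b_{k(y)}(y).
\label{eq:bracket}
\end{equation}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Fix a daily schedule $P^\star$. Let $x^d$ be the reserve vector after $d$ days. For $n\in\mathcal T_d$ put $x'(n)=x^{d-1}+P(n)-P^\star(n)$. By (\ref{eq:queue}) and (\ref{eq:daily}),
\begin{equation}
x^d=\frac1T\sum_{n\in\mathcal T_d}x'(n).
\label{eq:mean}
\end{equation}
When we consider a single slot, we omit $n$ and $d$ and write $x=x^{d-1}$ and $c_i=\chi_i(n)P_i^{\max}\le1$.

\subsection{Stability}

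\begin{lemma}
\label{lem:stable}
We have $x^d\in[0,q-1]^N$ for all $d$, and (\ref{eq:rate}), (\ref{eq:full}) and (\ref{eq:budget}) hold.
\end{lemma}
\begin{IEEEproof}
The initial vector lies in this cube by assumption. Suppose that $x$ does. Then Theorem \ref{thm:ref} applies in every slot of the day, and (\ref{eq:response}) gives (\ref{eq:rate}). Either $P_i=c_i$, or $x_i+P_i\ge r\ge1$. Also $x_i+P_i\le\max\{x_i,r\}$. Hence
\[
c_i\le x_i+P_i\le q-1.
\]
As $0\le P_i^\star\le c_i$, each $x'(n)$ lies in the cube, and by (\ref{eq:mean}) so does the next reserve vector.

The bound $P_i\le q-1-x_i$ says that each slot delivers at most $1/T$ of the queue present at the start of the day. This implies (\ref{eq:full}). That queue is at most $(q-1)E_i$, and by feasibility the day's consumption is at most $E_i$. This implies (\ref{eq:budget}).
\end{IEEEproof}

\subsection{Cost Optimality}

Fix a slot and a level $\theta$. Write $t=|\theta-y|$ and $\delta(I)=\Psi(\theta,x)-F_\theta(I)\ge0$. The next two lemmas bound $\delta$ from below. The first uses the way power is shared, and the second uses the choice of the reference.

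\begin{lemma}
\label{lem:exchange}
Let $|I|=m$, $a=c[I]-P[I]$ and $e=\sum_{i\notin I}P_i$. Let $J=\{i\in I:P_i<c_i\}$ and $J'=\{i\notin I:P_i>0\}$. Then
\begin{align}
\delta(I)&\ge\delta(I\setminus J)+a+\sum_{l=1}^{|J|}\big(r-1-b_{m+1-l}(\theta)_+\big),\label{eq:remove}\\
\delta(I)&\ge\delta(I\cup J')+e+\sum_{l=1}^{|J'|}\big(b_{m+l}(\theta)-r\big).\label{eq:add}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $i\in J$, (\ref{eq:response}) gives $x_i\ge r-P_i\ge r-1+c_i-P_i$. Thus $x[J]\ge(r-1)|J|+a$. For $i\in J'$ it gives $x_i\le r-P_i$. Thus $x[J']\le r|J'|-e$. Substitute these bounds in $\delta(I)-\delta(K)=F_\theta(K)-F_\theta(I)$, for $K=I\setminus J$ and $K=I\cup J'$.
\end{IEEEproof}

\begin{lemma}
\label{lem:level}
Let $m\in\{0,\dots,N\}$.

(i) If $\theta\ge y$ and $b_m(\theta)>r-1$, then $\delta(K)\ge G(t)/\gamma$ whenever $|K|\ge m$.

(ii) If $\theta<y$ and $b_{m+1}(\theta)<r$, then $\delta(K)\ge G(t+1-\gamma)/\gamma$ whenever $|K|\le m$.
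\end{lemma}
\begin{IEEEproof}
The function $z\mapsto(z+t/\gamma)_+-z_+$ is nonnegative and nondecreasing. So for $l\ge0$,
\begin{equation}
z\ge-l/\gamma\quad\Longrightarrow\quad(z+t/\gamma)_+-z_+\ge(t-l)_+/\gamma.
\label{eq:shift}
\end{equation}

(i) Let $K_0$ be a maximizer of $F_y$ of size $m_0=k^-(y)$. By (\ref{eq:bracket}), $b_{m_0}(y)\le r-1<b_m(y)-t/\gamma$, so $m-m_0>t$. Since $F_y(K_0)\ge F_y(K)$,
\[
\delta(K)\ge F_\theta(K_0)-F_\theta(K)\ge\sum_{j=m_0+1}^{|K|}\big(b_j(y)_+-b_j(\theta)_+\big).
\]
All terms are nonnegative, and the sum includes $j=m-l$ for every integer $0\le l<t$. For this index, $r\ge1$ gives $b_j(\theta)\ge-l/\gamma$. The claim follows from (\ref{eq:shift}).

(ii) Put $t'=t+1-\gamma\le t$. There is nothing to prove if $t'\le0$. Otherwise let $K_1$ be a maximizer of $F_y$ of size $m_1=k(y)$. By (\ref{eq:bracket}), $b_{m_1}(y)\ge r-1>b_{m+1}(y)+t/\gamma-1$, so $m_1-m>t'$. As before,
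\[
\delta(K)\ge F_\theta(K_1)-F_\theta(K)\ge\sum_{j=|K|+1}^{m_1}\big(b_j(\theta)_+-b_j(y)_+\big).
\]
All terms are nonnegative, and the sum includes $j=m_1-l$ for every integer $0\le l<t'$. For this index $b_j(y)\ge-l/\gamma$, so by (\ref{eq:shift}) the term is at least $(t'-l)/\gamma$.
\end{IEEEproof}

We can now bound the drift of $\Psi$ plus the excess load above $\theta$.

\begin{lemma}
\label{lem:slot}
Let $\rho(\theta)=\Psi(\theta,x')-\Psi(\theta,x)+(y-\theta)_+-(y^\star-\theta)_+$. Then
\[
\int_{\mathbb R}\rho(\theta)_+\,d\theta\le8\gamma\min\{2\gamma,N\}.
\]
If $\gamma=1$, then $\rho(\theta)\le0$ for all $\theta$.
\end{lemma}
\begin{IEEEproof}
Let $I$ attain the maximum in $\Psi(\theta,x')$, and use the notation of Lemma \ref{lem:exchange}. Then
\[
\rho(\theta)=P^\star[I]-P[I]-\delta(I)+(y-\theta)_+-(y^\star-\theta)_+.
\]
We have both $P^\star[I]-P[I]\le a$ and $P^\star[I]-P[I]\le y^\star-y+e$. Combine the first with $(y^\star-\theta)_+\ge0$ and the second with $(y^\star-\theta)_+\ge y^\star-\theta$. This gives
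\begin{equation}
\rho(\theta)\le\min\{a+(y-\theta)_+,\ e+(\theta-y)_+\}-\delta(I).
\label{eq:two}
\end{equation}
In particular $\rho(\theta)\le N$. Put $\ell=\sum_{l\ge1}(1-l/\gamma)_+$. Then $\ell\le\gamma/2$, and $\ell=0$ if $\gamma=1$. There are four cases.

\emph{Case 1: $\theta\ge y$ and $b_m(\theta)\le r-1$.} As $r\ge1$, each term of the sum in (\ref{eq:remove}) is nonnegative. So $\delta(I)\ge a$ and $\rho(\theta)\le0$.

\emph{Case 2: $\theta\ge y$ and $b_m(\theta)>r-1$.} Term $l$ in (\ref{eq:add}) is at least $l/\gamma-1$, so the sum is at least $-\ell$. By Lemma \ref{lem:level}(i), $\delta(I)\ge G(t)/\gamma+e-\ell$.

\emph{Case 3: $\theta<y$ and $b_{m+1}(\theta)\ge r$.} Each term of the sum in (\ref{eq:add}) is nonnegative. So $\delta(I)\ge e$ and $\rho(\theta)\le0$.

\emph{Case 4: $\theta<y$ and $b_{m+1}(\theta)<r$.} Here $b_{m+1-l}(\theta)_+\le r-1+(1-l/\gamma)_+$, so the sum in (\ref{eq:remove}) is at least $-\ell$. By Lemma \ref{lem:level}(ii), $\delta(I)\ge G(t+1-\gamma)/\gamma+a-\ell$.

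In every case, (\ref{eq:two}) yields
\[
\rho(\theta)\le\big(t+\ell-G(t+1-\gamma)/\gamma\big)_+.
\]
For $\gamma=1$ the right side is zero by (\ref{eq:G}). In general, the expression in parentheses is at most $t+\gamma/2-(t-\gamma)_+^2/(2\gamma)$. This is at most $3\gamma/2$ for $t\le\gamma$, and equals $2t-t^2/(2\gamma)$ for $t\ge\gamma$. Thus $\rho(\theta)\le\min\{2\gamma,N\}$ everywhere, and $\rho(\theta)\le0$ for $|\theta-y|\ge4\gamma$. The bound on the integral follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:stable} gives the constraints and the queue bound. The function $\Psi(\theta,\cdot)$ is a maximum of affine functions, so (\ref{eq:mean}) implies $T\Psi(\theta,x^d)\le\sum_{n\in\mathcal T_d}\Psi(\theta,x'(n))$. Let $\rho_n$ be the function of Lemma \ref{lem:slot} for slot $n$. Summing over $D$ days,
\begin{equation}
\sum_{n=1}^{DT}\big((y(n)-\theta)_+-(y^\star(n)-\theta)_+\big)\le T\big(\Psi(\theta,x^0)-\Psi(\theta,x^D)\big)+\sum_{n=1}^{DT}\rho_n(\theta).
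\label{eq:sum}
\end{equation}
The first term on the right is at most $T\|x^0-x^D\|_1\le TNq$. By (\ref{eq:mean}) we also have $|\sum_{n\le DT}(y(n)-y^\star(n))|\le TNq$.

A convex $L$-Lipschitz function on $[S_{\min},S_{\min}+Y]$ has the standard representation
\[
\phi(y)=\phi(S_{\min})+s\,(y-S_{\min})+\int(y-\theta)_+\,\nu(d\theta).
\]
Here $s$ is the right derivative at $S_{\min}$, so $|s|\le L$, and $\nu=\phi''$ is a nonnegative measure of mass at most $2L$ on the interior of the interval. Integrating (\ref{eq:sum}) against $\nu$ gives
\[
\sum_{n=1}^{DT}\big(\phi(y(n))-\phi(y^\star(n))\big)\le3LTNq+\sum_{n=1}^{DT}\int\rho_n\,d\nu.
\]
For (a), take an optimal daily schedule and $\phi(y)=y^2$, so that $\nu(d\theta)=2\,d\theta$, and apply the integral bound of Lemma \ref{lem:slot}. For (b), we have $\gamma=1$ and hence $\rho_n\le0$.

For (c), empty queues give $x_i^0=2+Y>b_j(\theta)_+$ for all $j\le N$ and $\theta\ge S_{\min}$. Hence $\Psi(\theta,x^0)=0\le\Psi(\theta,x^D)$, and the right side of (\ref{eq:sum}) is nonpositive. The statement about peaks is the case $\theta=\max_{n\le DT}y^\star(n)$.
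\end{IEEEproof}

\section{Proof of Theorem \ref{thm:threshold}}
\label{app:threshold}

We begin with three remarks that serve both converses.

First, we may assume that the policy is deterministic. The expected powers of a randomized policy define a deterministic on-line policy, because (\ref{eq:queue})--(\ref{eq:full}) are linear. Its queues are the expected queues, and by Jensen's inequality its cost is at most the expected cost. Against a deterministic policy, an input built in response to past decisions is a fixed input.

Second, we measure all loads from $S_{\min}$, so that the base load ranges over $[0,Y-N]$. This changes $g(D)$ by a constant times $\frac1{DT}\sum_{n\le DT}(y(n)-y^\star(n))$. By (\ref{eq:queue}) and (\ref{eq:daily}), the change tends to zero if the queues after $D$ days are $o(D)$, as they are in both proofs.

Third, both inputs consist of phases of $\tau$ slots in which the base load and the plug-in pattern are constant. We use the queues $u_i=U_i/(\eta_i\tau\Delta t)$, so that one phase of charging at full power removes one unit. For day $d$ we put
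\[
R=\frac1{2\tau}\Big(\sum_{n\in\mathcal T_d}y(n)^2-Tf^\star(d)\Big).
\]
Then $g(D)$ is $2\tau/T$ times the average of $R$ over the days. The mean square load of a phase is at least the square of its mean load.

\begin{IEEEproof}
Let $\tau=T-1$ and $M=\lfloor Y\rfloor$. By (\ref{eq:budget}), $(1+\sigma)u_1\in[0,M]$ at the start of every day. Write $(1+\sigma)u_1=B+z$, with an integer $0\le B\le M-1$ and $z\in[0,1]$.

During the first $\tau$ slots, plug in vehicle $1$ and $n_0=\min\{B,N-1\}$ other vehicles, which we call background vehicles. Set the base load to $B-n_0\in[0,Y-N]$. Let $w\in[0,1]$ be the mean power that the policy gives to vehicle $1$. Let $n_0-v$ be the mean total power of the background vehicles, so $v\ge0$. In the last slot the base load is zero and no vehicle is plugged in. Each background vehicle then consumes one unit, and vehicle $1$ consumes $\xi\in\{0,1\}$ units, with $\xi$ chosen below.

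This day has a daily schedule with load $B+\xi$ in the first $\tau$ slots. Put $s=\xi-w$. Since $B+w\le Y$,
\[
R\ge\tfrac12(B+w-v)^2-\tfrac12(B+\xi)^2\ge-(B+w)s-\tfrac12s^2-Yv.
\]
Over the day, the potential $\Lambda=\frac{1+\sigma}2u_1^2+Y\sum_{i>1}u_i$ changes by $\Delta\Lambda=(B+z)s+\frac{1+\sigma}2s^2+Yv$. Hence
\begin{equation}
R+\Delta\Lambda\ge\tfrac\sigma2s^2+s(z-w).
\label{eq:game}
\end{equation}
The right side is unchanged when $(w,z,\xi)$ is replaced by $(1-w,1-z,1-\xi)$, so it suffices to choose $\xi$ when $w\le1/2$. If $w-z\le\sigma/8$, take $\xi=1$. Then $s\ge1/2$, and the right side is at least $\sigma/16$. Otherwise take $\xi=0$, and it is at least $w(w-z)\ge\sigma^2/64$.

Thus $R+\Delta\Lambda\ge\sigma^2/64$ on every day. The potential is bounded by (\ref{eq:budget}), and $2\tau/T\ge1$. Averaging over the days proves the theorem.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:tradeoff}}
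\label{app:tradeoff}

We use the conventions of Appendix \ref{app:threshold}, with $\tau=\lfloor T/4\rfloor\ge T/7$, and prove the theorem for $c=10^{-10}$.

\subsection{The Input}

Set
\[
N_1=\lceil N/4\rceil,\qquad m=\min\Big\{N_1,\Big\lfloor\frac Y{40000\,q}\Big\rfloor\Big\}\ge1,\qquad\Gamma=\lfloor N_1/m\rfloor.
\]
Form $\Gamma$ disjoint groups of $m$ vehicles, and call the other vehicles background vehicles. Note that $N/8\le\Gamma m\le N_1$. Define
\[
M=150qm,\qquad\kappa=\frac Y{4M},\qquad h(u)=N_1+\kappa\min\{(u+m)_+,M\},\qquad H(u)=\int_0^uh(z)\,dz.
\]
The function $H$ is convex. Since $Y\ge\max\{N,6\}$, we have $2N_1\le(N+3)/2\le3Y/4$, and therefore
\begin{equation}
N_1\le h(u)\le Y-N_1\qquad\text{for all }u.
\label{eq:h}
\end{equation}
Let $\varepsilon_0=1/(2NY)$. At the start of a day, choose a group with the smallest total queue and call it \emph{active}. Let $u$ be its total queue, and let $B=\lfloor h(u)\rfloor$. The day has four phases.

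\begin{enumerate}
\item Every vehicle drives and consumes $1-\varepsilon_0$ units, at a constant rate.
\item The active group and $n_0=\min\{B,N-\Gamma m\}$ background vehicles are plugged in. The base load is $B-n_0$, which lies in $[0,Y-N]$ by (\ref{eq:h}). Let $w\in[0,m]$ be the mean total power of the active group. Put $\xi=m$ if $w\le m/2$, and $\xi=0$ otherwise.
\item All other groups are plugged in. The active group remains plugged in if and only if $\xi=0$.
\item The background vehicles not used in phase 2 are plugged in.
\end{enumerate}

Vehicles are unplugged at all other times, including the last $T-4\tau$ slots, and the base load is zero outside phase 2. Each vehicle is plugged in for at least one phase. So the input is strictly feasible, and it satisfies the stated bound on $A_i(n)$.

\subsection{The Cost Gap}

Let $u^{(0)}$ be the total queue of the background vehicles and $u^{(j)}$ that of group $j$. Define $\Lambda=Yu^{(0)}+\sum_{j=1}^\Gamma H(u^{(j)})$.

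\begin{lemma}
\label{lem:day}
On every day, $R+\Delta\Lambda\ge-2m^2$. If $u\le144qm$, then $R+\Delta\Lambda\ge Ym/(4800q)-2m^2$.
\end{lemma}
\begin{IEEEproof}
Consider the daily schedule that charges each vehicle at power $1-\varepsilon_0$ during the last phase in which it is plugged in. It obeys (\ref{eq:full}) from any initial queues, because the driving comes first. Its loads in phases 2, 3 and 4 are nonnegative and at most
\[
B+\xi,\qquad n_3=\Gamma m-\xi\le N_1,\qquad n_4=N-\Gamma m-n_0\le Y,
\]
respectively.

Let $v'$ and $v''$ be the mean charging capacity of the background vehicles that the policy leaves unused in phases 2 and 4, and put $v_0=v'+v''$. Let $v_j$ be the mean capacity of group $j$ left unused in phase 3. These quantities are nonnegative. The policy's mean loads in the three phases are $B+w-v'$, $n_3-\sum_{j\ge1}v_j$ and $n_4-v''$. Put $s=\xi-w$, so that $m/2\le|s|\le m$. Using $(Z-v)^2\ge Z^2-2Zv$ and $B+w\le Y$, we obtain
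\[
R\ge-Bs-\tfrac12m^2-Yv_0-N_1\sum_{j\ge1}v_j.
\]

The background queue changes by $v_0-\varepsilon_0(N-\Gamma m)$. The queue of group $j$ changes by $v_j-\varepsilon_0m$, with an additional $s$ for the active group. By (\ref{eq:h}),
\[
\Delta\Lambda\ge H(u+s)-H(u)+Yv_0+N_1\sum_{j\ge1}v_j-\varepsilon_0NY.
\]
Add the two bounds. Since $(h(u)-B)s\ge-m\ge-m^2$ and $\varepsilon_0NY\le m^2/2$,
\[
R+\Delta\Lambda\ge\big[H(u+s)-H(u)-h(u)s\big]-2m^2.
\]
The bracket is nonnegative by convexity. If $0\le u\le144qm$, then $h$ has slope $\kappa$ on $[u-m,u+m]$. In that case the bracket equals $\kappa s^2/2\ge\kappa m^2/8=Ym/(4800q)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tradeoff}]
Within a day, $U_i$ never falls more than $E_i$ below its starting value. By (\ref{eq:avg}), the average of $\sum_iu_i$ over the starts of the days therefore has upper limit at most $7N(q+1)\le9Nq$. This has two consequences.

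First, the total queue changes by a bounded amount per day and has a bounded average, so after $D$ days it is $O(\sqrt D)$. By (\ref{eq:h}), the same holds for $\Lambda$.

Second, the active group has the smallest queue among the $\Gamma$ groups. So the average of $u$ has upper limit at most $9Nq/\Gamma\le72qm$. Hence the days with $u\le144qm$ have lower density at least $1/2$.

Averaging Lemma \ref{lem:day} over the days and using $m\le Y/(40000q)$ gives
\[
\liminf_{D\to\infty}g(D)\ge\frac{2\tau}T\Big(\frac{Ym}{9600q}-\frac{Ym}{20000q}\Big)\ge\frac{Ym}{70000\,q}.
\]
Finally, $m\ge\min\{N,Y/q\}/80000$, which proves the claim with $c=10^{-10}$.
\end{IEEEproof}

\end{document}
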